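# Near-Optimal Communication and Landmark Bounds for Gaussian Kernel PCA in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative-error algorithms for Kernel Principal Component Analysis (KPCA) describe a rank-$k$ subspace by about $k/\epsilon$ data points, called landmarks. Distributed algorithms then pay to send these points to each of $s$ servers. We determine both costs, up to logarithmic factors, for the Gaussian kernel in any fixed dimension $d$. For small $\epsilon$, a $(1+\epsilon)$-approximation needs $\tilde\Theta(k/\epsilon^{d/(d+2)})$ landmarks in the worst case. Computing one so that every party learns it takes
$$\tilde\Theta\left(\frac{k\sqrt s}{\epsilon}+\frac{sk}{\epsilon^{d/(d+2)}}\right)$$
communication, for every $s\ge2$ and every $k$.

The upper bounds have no additive error and assume nothing about the bandwidth, the diameter of the data or its spectrum. The lower bounds allow landmarks anywhere in $\mathbb R^d$ and arbitrary interactive randomized protocols. The hidden constants and the powers of the logarithms depend on $d$.

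## 1 Introduction

KPCA maps data into a feature space and finds the $k$-dimensional subspace closest to it (Schölkopf et al., 1997). The subspace is stored through the feature vectors of a set of landmarks. Their number governs the cost of transmitting the subspace and of projecting a new point onto it.

Balcan et al. (2015) gave a relative-error distributed algorithm for polynomial kernels with $O(k/\epsilon)$ landmarks and $\tilde O(sdk/\epsilon+s\,\mathrm{poly}(k/\epsilon))$ communication. The count $k/\epsilon$ comes from column subset selection, where it is optimal. However, the matrices that show this have dimension growing with $1/\epsilon$.

In fixed dimension, a polynomial kernel of fixed degree has a feature space of bounded dimension. The Gaussian kernel does not. Even on a line, its spectrum can be flat, can decay faster than exponentially, or can mix the two behaviors. A relative-error algorithm must handle all of these cases.

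In this paper we show that the Gaussian kernel nevertheless breaks the $k/\epsilon$ barrier in every fixed dimension, and we find the exact exponent. It is $1/3$ on the line and $1/2$ in the plane. We then determine the communication complexity. Up to logarithms, it is smaller than $sk/\epsilon$ by a factor $\min\{\sqrt s,\epsilon^{-2/(d+2)}\}$, and it has no term quadratic in $k$.

### 1.1 Overview of Main Results

By rescaling, take the kernel to be $\langle\phi(x),\phi(y)\rangle=e^{-|x-y|^2/2}$ on $\mathbb R^d$. A *weighted set* $\mu$ is a finite list of points $x_i$ with weights $w_i\ge0$. A *reweighting* changes the weights, and its *size* is the number of nonzero weights. Throughout, $P$ denotes an orthogonal projection of rank at most $k$ in the feature space.

**Definition 1** Let $\mathrm{cost}_\mu(P)=\sum_iw_i\|\phi(x_i)-P\phi(x_i)\|^2$ and $\tau(\mu)=\min_P\mathrm{cost}_\mu(P)$. We call $P$ *$\epsilon$-approximate* for $\mu$ if $\mathrm{cost}_\mu(P)\le(1+\epsilon)\tau(\mu)$.

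In the distributed problem, $s$ servers hold at most $n$ points of unit weight in total, and $n$ is known. They exchange messages with a coordinator that has no input. On every input, with probability at least $0.9$, the coordinator and all servers must output an $\epsilon$-approximate projection for the union. Local computation is exact and is not charged. A word is one input coordinate or $O(\log(nsk/\epsilon))$ bits.

In all statements $d$ is fixed, $k\ge1$, and $0<\epsilon\le\epsilon_0(d)$. Constants may depend on $d$, and $\tilde O$ hides a factor $\log^{O(d)}(nsk/\epsilon)$.

**Theorem 2** *Let $s\ge2$.*

*(a) Algorithm 1 solves distributed Gaussian KPCA in two round trips with $\tilde O\big(k\sqrt s/\epsilon+sk/\epsilon^{d/(d+2)}\big)$ words.*

*(b) Every protocol, with any number of rounds and with public randomness, uses*
$$\Omega\left(\frac{k\sqrt s}{\epsilon\sqrt{\log(k/\epsilon)}}+\frac{sk}{\epsilon^{d/(d+2)}}\right)$$
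*bits in the worst case. This holds already for $\mathrm{poly}(sk/\epsilon)$ points with integer coordinates of magnitude $\mathrm{poly}(k/\epsilon)$.*

The first term comes from finding the subspace, and the second from announcing it. The announcement contains no coefficient matrix. It is a small weighted subset of the data, on which each server runs ordinary KPCA.

**Theorem 3** *(a) Every weighted set $\mu$ in $\mathbb R^d$ has a reweighting $\nu$ of size $O\big(k\epsilon^{-d/(d+2)}\log^{4d}(k/\epsilon)\big)$ such that every optimal $P$ for $\nu$ is $\epsilon$-approximate for $\mu$.*

*(b) There is an input with the following property. If $Y\subset\mathbb R^d$ is any finite set and the span of $\phi(Y)$ contains the range of an $\epsilon$-approximate $P$, then $|Y|=\Omega\big(k\epsilon^{-d/(d+2)}/\log^{d/2}(1/\epsilon)\big)$.*

Both upper bounds use a compression theorem that may be useful elsewhere. A *cell* is a cube $z+[-\frac12,\frac12)^d$ with $z\in\mathbb Z^d$. Write $C_\mu=\sum_iw_i\phi(x_i)\phi(x_i)^\top$, and let $\|\cdot\|_1$ be the trace norm.

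**Theorem 4** *Let $\mu$ have $n$ points lying in $m$ cells, and let $0<\eta\le1/2$. Then $\mu$ has a reweighting $\nu$ of size $O(k+m\log^d(n/\eta))$ with $\|C_\nu-C_\mu\|_1\le\eta\,\tau(\mu)$.*

The error is measured against the optimal cost, which can be exponentially small in $k$ or smaller. The size does not depend on how small it is. One consequence improves the general $\tilde O(k/\epsilon^2)$ bound for preserving all costs at once.

**Corollary 5** *Every weighted set $\mu$ in $\mathbb R^d$ has a reweighting $\nu$ of size $O\big((k/\epsilon)\log^d(k/\epsilon)\big)$ with $\mathrm{cost}_\nu(P)=(1\pm\epsilon)\,\mathrm{cost}_\mu(P)$ for all $P$.*

### 1.2 Overview of Main Techniques

To see where the exponent comes from, take $k=1$ and a grid of side $R$ with constant spacing. The optimal cost is about $R^d$. Confining the principal component to a small part of the grid loses about $R^{-2}$. This loss is unaffordable when $R^{-2}\gg\epsilon R^d$, that is, until the grid has about $\epsilon^{-d/(d+2)}$ points.

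We show that no data set is much worse. If the $k$-th eigenvalue is large, the leading eigenvectors decay exponentially away from a small set of cells. If it is small, we cut the optimal projection into local pieces with a smooth partition of unity. We then round the pieces so that only $O(k)$ survive.

Relative error creates two further difficulties. First, Taylor expansion in each cell would need a degree that depends on $\log(1/\tau)$. We avoid this with a doubling inequality for the effective dimension. Second, the span of a tight cluster can extrapolate far outside the cluster, so decay of the kernel does not by itself give locality. We bound the volume that such a span can reach. Both arguments use the fact that a tensor power of a Gaussian feature map is again a Gaussian feature map.

For the lower bounds, we hide one bit in each point of the grid. We choose the weights so that the kernel matrix is doubly stochastic, which keeps the principal component spread over all the bits. A separate planted problem gives the $\sqrt s$ term.

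### 1.3 Related Work

The closest work is Balcan et al. (2015). Its 2016 revision also treats the Gaussian kernel, with an additive error term. Boutsidis et al. (2016) give near-tight bounds for distributed linear PCA. For any kernel, the cost-preserving samples of Cohen et al. (2015) give a protocol that sends $\tilde O(sk/\epsilon^2)$ points.

For general matrices, $\Theta(k/\epsilon)$ columns are necessary and sufficient (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012). Nyström methods attain $\tilde O(k/\epsilon)$ landmarks for any kernel (Musco and Musco, 2017; Wang et al., 2019). The low-dimensional Gaussian bounds of Avron et al. (2017) and Altschuler et al. (2019) depend on the radius of the data and on an absolute precision. Sterge et al. (2020) study a statistical setting. Phillips and Tai (2020) give coresets of size about $1/\epsilon$ for kernel density estimates with additive error.

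We borrow several ideas:

- The partition of unity follows the IMS localization formula for Schrödinger operators (Cycon et al., 1987). The decay estimate follows Combes and Thomas (1973).
- Pruning weights to a vertex of a polytope is standard in quadrature (see Hayakawa et al., 2022).
- The trace computation in Lemma 9 is a Gaussian analogue of the one behind optimal cloning (Werner, 1998).
- The rate $\sqrt s/\epsilon$ is known for distributed frequency estimation (Huang et al., 2011; Woodruff and Zhang, 2012), and our sampling of local cells adapts the sampling used there.
- Our planted problem follows Bar-Yossef et al. (2004), Shamir (2014) and Braverman et al. (2016).

## 2 Review of Techniques

### 2.1 Notations

For a weighted set $\mu$, let $\Phi$ have columns $\sqrt{w_i}\phi(x_i)$. Then $C_\mu=\Phi\Phi^\top$ and $K=\Phi^\top\Phi$ have the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|\cdot\|$ for the Euclidean and spectral norms. By Ky Fan's principle,
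$$E(\mu):=\lambda_1+\dots+\lambda_k=\max\{\operatorname{tr}(KQ):0\preceq Q\preceq I,\ \operatorname{tr}Q\le k\}.\tag{1}$$
The *excess* of $P$ is $\mathrm{ex}_\mu(P)=\mathrm{cost}_\mu(P)-\tau(\mu)=E(\mu)-\operatorname{tr}(PC_\mu)$.

A *restriction* sets some weights to zero, and it cannot increase $\tau$. The optimal cost of a union is at least the sum of the optimal costs of its parts. Distinct points have linearly independent features, so $\tau(\mu)=0$ only if $\mu$ has at most $k$ distinct points of positive weight. In that case all our size bounds follow by merging duplicates.

### 2.2 Sampling

**Fact 1** (Cohen et al., 2015; Musco and Musco, 2020, Corollary 8) *There is a random reweighting $\nu$ of $\mu$, of size $O(k\log(k/\delta)/\epsilon^2)$, such that with probability $1-\delta$ we have $\mathrm{cost}_\nu(P)=(1\pm\epsilon)\,\mathrm{cost}_\mu(P)$ for all $P$.*

**Fact 2** (Tropp, 2012) *Let $X_j$ be independent, mean-zero, symmetric $n\times n$ matrices with $\|X_j\|\le\theta$ and $\|\sum_j\mathbb EX_j^2\|\le v$. With probability $0.99$, $\|\sum_jX_j\|=O(\sqrt{v\log 2n}+\theta\log 2n)$.*

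### 2.3 Proxies

**Definition 6** A weighted set $\nu$ is an *$\epsilon$-proxy* for $\mu$ if $\mathrm{ex}_\mu(P)\le\mathrm{ex}_\nu(P)+\epsilon\,\mathrm{cost}_\mu(P)$ for all $P$.

Every set is a proxy for itself. An optimal $P$ for an $\epsilon$-proxy has $\mathrm{cost}_\mu(P)\le\tau(\mu)/(1-\epsilon)$.

**Lemma 7** *Let $\nu$ be an $\epsilon$-proxy for $\mu$, with $\epsilon\le1/2$. Then $\nu'$ is a $4\epsilon$-proxy for $\mu$ in each of the following cases.*

*(a) For some real $c$ and all $P$, $|\mathrm{cost}_{\nu'}(P)-\mathrm{cost}_\nu(P)-c|\le\epsilon\,\mathrm{cost}_\mu(P)$.*

*(b) $\nu'$ is a restriction of $\nu$ with $E(\nu')\ge E(\nu)-\epsilon\tau(\mu)$.*

*(c) $\nu'$ is an $\epsilon'$-proxy for $\nu$, and $\epsilon'\mathrm{cost}_\nu(P)\le\epsilon\,\mathrm{cost}_\mu(P)$ for all $P$.*

**Proof** (a) Let $P_0$ be optimal for $\nu$. Then $\mathrm{cost}_\mu(P_0)\le2\tau(\mu)\le2\,\mathrm{cost}_\mu(P)$. Applying the hypothesis to $P$ and $P_0$ gives $\mathrm{ex}_\nu(P)\le\mathrm{ex}_{\nu'}(P)+3\epsilon\,\mathrm{cost}_\mu(P)$.

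(b) Since $C_{\nu'}\preceq C_\nu$, we have $\mathrm{ex}_\nu(P)\le\mathrm{ex}_{\nu'}(P)+\epsilon\tau(\mu)$.

(c) Add the two defining inequalities. ∎

Case (a) applies if $\|C_{\nu'}-C_\nu\|_1\le\epsilon\tau(\mu)$, or if $\|C_{\nu'}-C_\nu\|\le\epsilon\tau(\mu)/k$. It also applies if $\mu$ has unit weights and $\nu,\nu'$ are reweightings of it that differ by at most $\epsilon$ at each point.

### 2.4 Cell Masses

The *mass* of a cell is the total weight in it. Let $m_1\ge m_2\ge\cdots$ be the masses in decreasing order.

**Lemma 8** *There is an integer $B=B(d)$ with the following properties.*

*(a) If all masses are at most $a$ and $|M_{ij}|\le\sqrt{w_iw_j}\,e^{-|x_i-x_j|^2/2+|x_i-x_j|}$, then $\|M\|\le Ba$.*

*(b) Fewer than $Bk$ cells have mass above $B\lambda_k$. Outside the $B(k+1)$ heaviest cells, the total mass is at most $B^2\tau(\mu)$.*

**Proof** (a) Summing cell by cell gives $\sum_j|M_{ij}|\sqrt{w_j}\le Ba\sqrt{w_i}$, and the same holds for columns. Apply the Schur test.

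(b) For an occupied cell $z$ of mass $m(z)$, let $u_z$ be the unit vector with entries $\sqrt{w_i/m(z)}$ on that cell. Then $u_z^\top Ku_{z'}=\sqrt{m(z)m(z')}\,g_{zz'}$, where $g_{zz'}$ is an average of kernel values between the two cells. In particular $g_{zz}\ge e^{-d/2}$.

Color each cell by $z$ modulo a large constant $q$. Within a color, the off-diagonal row sums of $g$ are at most $e^{-d/2}/2$, so $g\succeq(e^{-d/2}/2)I$ there. Among the $q^dj$ heaviest cells, some $j$ share a color. The min-max principle therefore gives $\lambda_j\ge m_{Bj}/B$ for large $B$. Taking $j=k$ proves the first claim. For the second,
$$\sum_{i>B(k+1)}m_i\le B\sum_{j>k}m_{Bj}\le B^2\tau(\mu).\qquad\blacksquare$$

## 3 Algorithm

Algorithm 1 first estimates the optimal cost. The servers then sample their light cells, compress what remains, and upload it. Finally, the coordinator shrinks the union with Algorithm 2 and announces the result. To *compress* means to apply Theorem 4. We assume that $1/\epsilon$ is an integer, and every transmitted weight is rounded down to a multiple of $\epsilon$.

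---

**Algorithm 1** Distributed Gaussian KPCA

1. Each server sends a sample from Fact 1 with error $1/4$ and $\delta=1/(100s)$. The coordinator computes the optimal cost $\hat\tau$ of their union and returns
$$\theta=\max\Big\{1,\Big\lfloor\frac{\epsilon\hat\tau}{k\sqrt s\log 2n}\Big\rfloor\Big\}.$$
2. Server $i$ keeps each occupied cell $z$, of local mass $m_{iz}$, independently with probability $p_{iz}=\min\{1,m_{iz}/\theta\}$. It gives the points of a kept cell weight $1/p_{iz}$. It compresses the resulting set with $\eta=\epsilon$ and sends it.
3. The coordinator applies Algorithm 2 to the union and sends the result to all servers. Every party outputs an optimal $P$ for this set, with a common tie-breaking rule.

---

**Algorithm 2** Proxy Construction

1. Replace the input by a sample from Fact 1 with error $\epsilon$ and $\delta=0.01$. Let $\tau$ and $\lambda_k$ refer to this sample. If $\tau=0$, merge duplicates and stop.
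2. Set $R=\epsilon^{-1/(d+2)}$ and $a_0=\tau/(kR^d)$. If $\lambda_k\ge3Ba_0$ (the *high case*), set $a=a_0$. Otherwise (the *low case*), set $a=3B^2a_0$. Call a cell *heavy* if its mass exceeds $a$.
3. Compress the points of all heavy cells together, with $\eta=\epsilon/(kR^d)$.
4. Discard points by Lemma 11 with $\eta=\epsilon$, using part (a) in the low case and part (b) in the high case.
5. Compress what remains with $\eta=\epsilon$.

---

The analysis gives error $O(\epsilon)$. Dividing $\epsilon$ by a constant yields the stated theorems.

## 4 Analysis

### 4.1 Compression: Proof of Theorem 4

Fix the points. Let $K_{t,w}$ have entries $\sqrt{w_iw_j}\,e^{-t|x_i-x_j|^2/2}$. Put $f(x)=x/(1+x)$, and define the effective dimension $D(t,w)=\operatorname{tr}f(K_{t,w})$. We write $w^2$ for the squared weights.

**Lemma 9** *$D(2t,w)\le2^dD(t,w)$ and $D(2t,w^2)\le2^{d+1}D(t,w)$.*

**Proof** Use the feature map with coordinates $\phi_t(x)_\alpha=e^{-t|x|^2/2}(\sqrt t\,x)^\alpha/\sqrt{\alpha!}$, where $\alpha\in\mathbb N^d$. The vectors
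$$h_\gamma=\sum_{\alpha\le\gamma}\Big[2^{-|\gamma|}\tbinom\gamma\alpha\Big]^{1/2}e_\alpha\otimes e_{\gamma-\alpha}$$
are orthonormal, and $\phi_t(x)\otimes\phi_t(x)=\sum_\gamma\phi_{2t}(x)_\gamma h_\gamma$. In one dimension, $\sum_{\gamma\ge\alpha}2^{-\gamma}\binom\gamma\alpha=2$. Hence every positive trace-class operator $G$ satisfies
$$\sum_\gamma\langle h_\gamma,(G\otimes I)h_\gamma\rangle=\sum_\alpha G_{\alpha\alpha}\sum_{\gamma\ge\alpha}2^{-|\gamma|}\tbinom\gamma\alpha=2^d\operatorname{tr}G.\tag{2}$$
The same holds for $I\otimes G$.

Let $F_i=\phi_t(x_i)\phi_t(x_i)^\top$ and $C=\sum_iw_iF_i$. Then
$$T_1=\sum_iw_iF_i\otimes F_i\preceq C\otimes I,\qquad T_2=\sum_iw_i^2F_i\otimes F_i\preceq C\otimes C.$$
The function $f$ is operator monotone. It also satisfies $f(xy)\le f(x)+f(y)$ for $x,y\ge0$. Indeed, this follows from monotonicity if one argument is at most $1$, and otherwise the right side exceeds $1$. Therefore
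$$f(T_1)\preceq f(C)\otimes I,\qquad f(T_2)\preceq f(C)\otimes I+I\otimes f(C).$$
The operators $T_1$ and $T_2$ are supported on the closed span of the $h_\gamma$. Their nonzero spectra are those of $K_{2t,w}$ and $K_{2t,w^2}$. Taking traces over the $h_\gamma$ and using (2) proves both claims. ∎

**Proof of Theorem 4** Assume $\tau=\tau(\mu)>0$. Write $K'=K_{2,w^2}$, $K''=K_{4,w^2}$, and $\|y\|_M=(y^\top My)^{1/2}$. The matrix $K'$ measures the effect of changing weights:
$$\Big\|\sum_iy_iw_i\phi(x_i)\phi(x_i)^\top\Big\|_F=\|y\|_{K'}.\tag{3}$$
We will find a subspace of small codimension on which this is tiny.

We have $D(1,w/\tau)\le k+1$. Lemma 9 gives $D(4,w^2/\tau^2)\le2^{2d+1}(k+1)$, so $K''$ has $O(k)$ eigenvalues above $\tau^2$.

For the center $z$ of each occupied cell, let $G_z=\operatorname{diag}(e^{-|x_i-z|^2})$. Define positive semidefinite matrices
$$(A_{z,q})_{ij}=w_iw_j\,e^{-2|x_i-z|^2-2|x_j-z|^2}\,\frac{(4\langle x_i-z,x_j-z\rangle)^q}{q!}.$$
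Expanding the exponential gives
$$K''=\sum_{q\ge0}A_{z,q},\qquad G_zK'G_z=\sum_{q\ge0}2^{-q}A_{z,q}.$$
Counting monomials shows that $\sum_{q<r}A_{z,q}$ has rank at most $r^d$.

Let $W_0$ consist of the vectors that are annihilated by all $A_{z,q}$ with $q<r$ and are orthogonal to the eigenvectors of $K''$ with eigenvalue above $\tau^2$. Its codimension is $O(k+mr^d)$. For $c\in W_0$,
$$\|G_zc\|_{K'}\le2^{-r/2}\|c\|_{K''}\le2^{-r/2}\tau\|c\|.$$
The diagonal matrix $G=\sum_zG_z$ satisfies $G\succeq e^{-d/4}I$. So $W=GW_0$ has the same codimension, and the triangle inequality gives
$$\|y\|_{K'}\le e^{d/4}m\,2^{-r/2}\tau\|y\|\qquad(y\in W).\tag{4}$$

The polytope $\{\xi\ge0:\sum_i\xi_i=n,\ \xi-\mathbf 1\in W\}$ is bounded and contains $\mathbf 1$. A vertex $\xi$ has $O(k+mr^d)$ nonzero entries, and $\|\xi-\mathbf 1\|\le2n$. Let $\nu$ have weights $\xi_iw_i$. The operator $C_\nu-C_\mu$ has rank at most $n$, so (3) and (4) give
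$$\|C_\nu-C_\mu\|_1\le2e^{d/4}n^{5/2}2^{-r/2}\tau.$$
A suitable $r=O(\log(n/\eta))$ completes the proof. ∎

### 4.2 Localization

Let $P_Y$ be the projection onto the span of $\phi(Y)$. We first bound the region that this span can reach.

**Lemma 10** *For a finite $Y\subset\mathbb R^d$ and an integer $N\ge1$, there is a union $Z\supseteq Y$ of $O(|Y|N^{d/2})$ cells such that $\|P_Y\phi(x)\|^2\le2^{-N}$ for all $x\notin Z$.*

**Proof** Let $\psi=\phi_{1/N}$, and let $\Pi$ project onto the span of $\psi(Y)$. Let $Z$ be the union of the cells that contain a point $p$ with $\|\Pi\psi(p)\|^2>1/2$. Then $Y\subseteq Z$.

Take any $j$ such points in distinct cells. The Gram matrix of their $\psi$-features has row sums $O(N^{d/2})$. Since $\Pi$ has rank at most $|Y|$,
$$j/2\le\sum_p\|\Pi\psi(p)\|^2=O(|Y|N^{d/2}).$$
Finally, identify $\phi(x)$ with $\psi(x)^{\otimes N}$. Then $P_Y\preceq\Pi^{\otimes N}$, so $\|P_Y\phi(x)\|^2\le\|\Pi\psi(x)\|^{2N}$. ∎

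The next lemma is the key step.

**Lemma 11** *Let the $n$ points of $\mu$ be split into $Y$ and $L$, where $L$ has mass at most $a>0$ in each cell. Let $R\ge1$, $0<\eta\le1/2$ and $\ell=\log(2n/\eta)$.*

*(a) Some restriction $\mu'$, lying in $O\big((|Y|\ell^{d/2}+k)R^d\big)$ cells, has $E(\mu')\ge E(\mu)-O\big(ka(R^{-2}+\eta)\big)$.*

*(b) If $\lambda_k\ge2Ba$, some restriction $\mu'$, lying in $O(|Y|\ell^{3d/2})$ cells, has $E(\mu')\ge E(\mu)-O(ka\eta)$.*

**Proof** Put $A=Ba$, so that $\|\Phi_L\|^2\le A$ by Lemma 8(a). Take $Z$ from Lemma 10 with $N=\lceil\log_2(n/\eta^2)\rceil$. Let $F\subseteq L$ index the points outside $Z$. Each has weight at most $a$, so
$$\|P_Y\Phi_F\|\le\sqrt{na2^{-N}}\le\eta\sqrt A.\tag{5}$$
Let $Q$ project onto the top $\min(k,n)$ eigenvectors of $K$. If $u$ is one of these unit eigenvectors, with eigenvalue $\lambda$, then $\|\Phi u\|=\sqrt\lambda$ and $\lambda u_L=\Phi_L^\top\Phi u$. Hence $\sqrt\lambda\|u_L\|\le\sqrt A$, and
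$$\|\Phi_Yu_Y\|\le\sqrt\lambda+\sqrt A,\qquad\|\Phi_Yu_Y\|\,\|u_L\|\le2\sqrt A.\tag{6}$$

*(a) Cutting.* For $j\in\mathbb Z^d$, let $\mathcal B_j$ be the open cube with center $Rj$ and side $2R$. Define
$$\xi_j(x)=\prod_{b=1}^d\cos\Big(\frac\pi2\Big(\frac{x_b}R-j_b\Big)\Big)$$
on $\mathcal B_j$, and set it to zero elsewhere. Put $\vartheta(x)=\frac\pi2\min\{1,\operatorname{dist}(x,Z)/R\}$, where the distance to the empty set is infinite. Let $\chi_*=\cos\vartheta$ and $\chi_j=\xi_j\sin\vartheta$.

The vector $\chi(x)=(\chi_*(x),(\chi_j(x))_j)$ has unit length and is $O(1/R)$-Lipschitz in $x$. So $S_{ii'}=\langle\chi(x_i),\chi(x_{i'})\rangle$ satisfies
$$0\le1-S_{ii'}=O(|x_i-x_{i'}|^2/R^2).$$
Let $X_j=\operatorname{diag}(\chi_j(x_i))$ and $Q_j=X_jQX_j$, and define $X_*$ and $Q_*$ in the same way. Then
$$E(\mu)-\operatorname{tr}K\Big(Q_*+\sum_jQ_j\Big)=\sum_{i,i'}K_{ii'}(1-S_{ii'})Q_{ii'}.\tag{7}$$
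We bound the right side by blocks.

- On $L\times L$, the matrix with entries $K_{ii'}(1-S_{ii'})$ has norm $O(a/R^2)$ by Lemma 8(a). This block contributes $O(ka/R^2)$.
- If one index is in $Y$ and the other point lies in $Z$, then $S_{ii'}=1$. These pairs contribute nothing.
- The blocks $Y\times F$ and $F\times Y$ contribute $2\sum_u\langle\Phi_Yu_Y,\Phi_F((I-X_*)u)_F\rangle$. By (5) and (6), this is at most $4k\eta A$.

Thus (7) is at most $O(ka(R^{-2}+\eta))$.

*Rounding.* Let $t_j=\min\{1,\sum_{x_i\in\mathcal B_j}Q_{ii}\}$. Each point lies in at most $2^d$ cubes, so $\sum_jt_j\le2^dk$. The principal submatrix of $Q$ on $\mathcal B_j$ has norm at most $t_j$, so $Q_j\preceq t_jX_j^2$.

Over the finitely many $j$ with $t_j>0$, consider the polytope
$$0\le y_j\le1,\qquad\sum_jy_j=\sum_jt_j,\qquad\sum_j\frac{y_j}{t_j}\operatorname{tr}Q_j=\sum_j\operatorname{tr}Q_j.$$
It contains $y=t$. Choose a vertex that maximizes $\sum_j(y_j/t_j)\operatorname{tr}(KQ_j)$. It has at most two fractional entries, and hence at most $2^dk+2$ nonzero entries. Set
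$$Q'=Q_*+\sum_j\frac{y_j}{t_j}Q_j.$$
Then $0\preceq Q'\preceq X_*^2+\sum_jX_j^2=I$ and $\operatorname{tr}Q'=\operatorname{tr}Q\le k$. Moreover, $\operatorname{tr}(KQ')\ge\operatorname{tr}K(Q_*+\sum_jQ_j)$.

The matrix $Q'$ is supported on the points that lie within distance $R$ of $Z$ or in one of the $O(k)$ selected cubes. Restricting to these points and applying (1) proves (a).

*(b) Decay.* Here $Y$ is nonempty, since $\lambda_k>\|\Phi_L\|^2$. Let $\rho_i=\operatorname{dist}(x_i,Z)$, and keep the points with $\rho_i\le\ln(1/\eta)$. They lie in $O(|Y|\ell^{3d/2})$ cells. Let $J$ be the coordinate projection onto the discarded points, all of which are in $F$.

For a leading eigenvector $u$ with eigenvalue $\lambda\ge2A$,
$$(\lambda I-K_{LL})u_L=\Phi_L^\top\Phi_Yu_Y=b'+b'',$$
where $b'$ is supported on $L\setminus F$ and $b''$ on $F$. By (5) and (6),
$$\|b'\|\le2\sqrt{\lambda A},\qquad\|b''\|\le2\eta\sqrt{\lambda A}.$$

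Let $T=\operatorname{diag}(e^{\rho_i})_{i\in L}$. Since $|\rho_i-\rho_{i'}|\le|x_i-x_{i'}|$, Lemma 8(a) gives $\|TK_{LL}T^{-1}\|\le A$. So both $(\lambda I-K_{LL})^{-1}$ and $T(\lambda I-K_{LL})^{-1}T^{-1}$ have norm at most $2/\lambda$. We also have $Tb'=b'$, and $T^{-1}$ has entries at most $\eta$ on the discarded points. It follows that $\|Ju\|\le8\eta\sqrt{A/\lambda}$. By (1),
$$E(\mu')\ge\operatorname{tr}\big(K(I-J)Q(I-J)\big)\ge E(\mu)-2\sum_u\lambda\|Ju\|^2\ge E(\mu)-128k\eta^2A.\qquad\blacksquare$$

### 4.3 Small Proxies: Proof of Theorem 3(a) and Corollary 5

**Lemma 12** *With probability $0.99$, Algorithm 2 returns an $O(\epsilon)$-proxy for its input, of size $O(kR^d\ell^{7d/2})$, where $\ell=\log(k/\epsilon)$. The total weight grows by at most a constant factor.*

**Proof** Suppose that Step 1 succeeds. The sample has $\mathrm{poly}(k/\epsilon)$ points, so all later logarithms are $O(\ell)$. Its optimal cost $\tau$ is within a factor $1\pm\epsilon$ of that of the input. We may assume $\tau>0$.

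By Lemma 8(b), the high case has at most $B(k+1)+B^2\tau/a_0=O(kR^d)$ heavy cells. In the low case $a>B\lambda_k$, so there are fewer than $Bk$ heavy cells. Step 3 therefore leaves a set $Y$ of $O(kR^d\ell^d)$ or $O(k\ell^d)$ heavy points, respectively.

This step changes the covariance by at most $\epsilon a_0$ in trace norm. In the high case, $\lambda_k\ge2Ba$ thus remains true. So Lemma 11 applies in both cases, with $L$ the points of the other cells.

In both cases Step 4 retains $O(kR^d\ell^{5d/2})$ cells. It lowers $E$ by $O(\epsilon\tau)$, because
$$ka_0R^{-2}=\tau R^{-(d+2)}=\epsilon\tau\qquad\text{and}\qquad ka_0\le\tau.$$
Step 5 multiplies the count by $O(\ell^d)$ and changes the covariance by $O(\epsilon\tau)$ in trace norm.

Now apply Lemma 7(a) to Steps 1, 3 and 5, and Lemma 7(b) to Step 4. The total weight is the cost of $P=0$, and each step increases this by at most a constant factor. ∎

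Since $R^d=\epsilon^{-d/(d+2)}$, Theorem 3(a) follows.

**Proof of Corollary 5** Apply Fact 1, assume that the sample has optimal cost $\tau>0$, and put $a=\epsilon\tau/k$. By Lemma 8(b), only $O(k/\epsilon)$ cells have mass above $a$. Compress them with $\eta=\epsilon$.

The other cells have total mass $O(\tau)$. Group them greedily into $O(k/\epsilon)$ groups of mass at most $2a$, and move the mass of each group onto one of its points. Before and after this move, the covariance of this part has the same trace and has norm at most $2Ba$. So every cost changes by at most $2Bka=O(\epsilon\tau)$. ∎

### 4.4 Communication: Proof of Theorem 2(a)

Let $\mu$ be the whole input and $\tau=\tau(\mu)$. With probability $0.99$, all the samples in Step 1 succeed. Allowing for rounding, we then have $\tau/2\le\hat\tau\le2\tau$.

**Sampling error.** Let $\tilde\mu_i$ be the set sampled by server $i$ in Step 2, and let $\tilde\mu$ be the union. If $\theta=1$, then $\tilde\mu=\mu$. Otherwise, let $C_{iz}$ be the covariance of the points of server $i$ in cell $z$.

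The difference $C_{\tilde\mu}-C_\mu$ is a sum of independent mean-zero terms $X_{iz}$, one for each pair with $0<m_{iz}<\theta$. These terms act on a space of dimension at most $n$, and
$$\|X_{iz}\|\le\theta,\qquad\mathbb EX_{iz}^2\preceq\frac\theta{m_{iz}}C_{iz}^2\preceq\theta C_{iz}.$$
Together, these pairs put mass at most $s\theta$ in any cell. Lemma 8(a) gives $\|\sum\mathbb EX_{iz}^2\|\le Bs\theta^2$. By Fact 2, with probability $0.99$,
$$\|C_{\tilde\mu}-C_\mu\|=O(\theta\sqrt s\log2n)=O(\epsilon\tau/k).$$
So $\tilde\mu$ is an $O(\epsilon)$-proxy for $\mu$.

By Lemma 8(b), the variance of $\operatorname{tr}C_{\tilde\mu}$ is at most $\theta\big(B^2\tau+B(k+1)s\theta\big)=O(\tau^2)$. With probability $0.99$, the trace therefore changes by $O(\tau)$. Then $\mathrm{cost}_{\tilde\mu}(P)=O(\mathrm{cost}_\mu(P))$ for all $P$.

**Remaining errors.** Compression changes the covariance in trace norm by at most
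$$\epsilon\sum_i\tau(\tilde\mu_i)\le\epsilon\tau(\tilde\mu)=O(\epsilon\tau).$$
Rounding changes each cost by at most $\epsilon\,\mathrm{cost}_\mu(P)$. The uploaded union is thus an $O(\epsilon)$-proxy, and its costs are $O(\mathrm{cost}_\mu(P))$. By Lemma 12 and Lemma 7(c) and (a), the announced set is also an $O(\epsilon)$-proxy. Hence the output is $O(\epsilon)$-approximate.

**Words.** All transmitted weights are multiples of $\epsilon$ and have magnitude $O(n)$, so each fits in a word. Step 1 sends $\tilde O(sk)$ words. By Lemma 8(b), the expected number of pairs $(i,z)$ kept in Step 2 is at most
$$B(k+1)s+\frac{B^2\tau}\theta=O\Big(sk+\frac{k\sqrt s\log2n}\epsilon\Big).$$
Theorem 4 turns these into $\tilde O(sk+k\sqrt s/\epsilon)$ words. Step 3 sends $\tilde O(sk\epsilon^{-d/(d+2)})$ words.

To get a worst-case bound, abort if Step 2 exceeds 100 times this bound on its expectation. The total failure probability is at most $0.05$. ∎

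## 5 Lower Bounds

### 5.1 Components That Cannot Be Localized

**Fact 3** (Sinkhorn, 1964) *For every symmetric matrix $G$ with positive entries, there is a positive vector $v$ such that $\operatorname{diag}(v)\,G\operatorname{diag}(v)$ is doubly stochastic.*

Choose an integer $M=M(d)$ with $\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-M^2|z|^2/2}\le0.1$. The Gram matrix of any finite subset of $M\mathbb Z^d$ then has its spectrum in $[0.9,1.1]$. Put
$$c_0=0.81e^{-9M^2/2},\quad\beta=10^{-3},\quad R=\big\lfloor(\beta c_0/\epsilon)^{1/(d+2)}\big\rfloor,\quad V=R^d,\quad g=4c_0/R^2.$$
For small $\epsilon$ we have $R\ge2$, $g\le1$ and $4\epsilon V\le\beta g$.

Let $z_1,\dots,z_{kV}$ list $k$ integer translates of $\{1,\dots,R\}^d$, which we call blocks. For $\sigma\in\{0,1\}^{kV}$, take the points
$$x_i=M(2z_i+\sigma_ie_1).$$
Place the blocks so far apart that, for every $\sigma$, the kernel values between different blocks sum to at most $\beta g$. Coordinates of magnitude $\mathrm{poly}(k/\epsilon)$ suffice.

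Apply Fact 3 to the Gram matrix $G$ of these points, and set $w_i=v_i^2$. From $v_i(Gv)_i=1$ we get $v_i\le1$, and then $v_i\ge1/1.1\ge0.9$. The input $\mu_\sigma$ consists of $\lceil w_i/\epsilon\rceil$ copies of each $x_i$.

Below, $\Phi$ and $K$ use the weights $w_i$. Let the columns of $U$ be the $k$ normalized block indicators, and put $\Psi_\sigma=\Phi U$.

**Lemma 13** *If $P$ is $\epsilon$-approximate for $\mu_\sigma$, then $\|(I-P)\Psi_\sigma\|_F\le\sqrt k/10$.*

**Proof** We have $w_i\le\epsilon\lceil w_i/\epsilon\rceil\le(1+2\epsilon)w_i$. So $P$ is $4\epsilon$-approximate for the weights $w$, and its excess for them is at most $4\epsilon kV\le\beta gk$.

The matrix $K$ is doubly stochastic, so $I-K$ is the Laplacian with edge weights $K_{ij}$. Grid neighbors are at distance at most $3M$, so their edge weights are at least $c_0$. The grid of side $R$ has spectral gap $4\sin^2(\pi/2R)\ge4/R^2$. Therefore
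$$K\preceq(1-g)I+gUU^\top,\qquad\operatorname{tr}U^\top(I-K)U\le\beta g.$$
Write $\Phi=\Gamma K^{1/2}$, where $\Gamma$ is an isometry. The first inequality gives $\|P\Phi\|_F^2\le(1-g)k+g\|P\Gamma U\|_F^2$. The second gives $E\ge k-\beta g$. Hence the excess is at least $g\|(I-P)\Gamma U\|_F^2-\beta g$, and so
$$\|(I-P)\Gamma U\|_F^2\le2\beta k.$$
Since $(1-\sqrt x)^2\le1-x$ on $[0,1]$, we also have $\|(\Phi-\Gamma)U\|_F^2\le\beta$. The triangle inequality finishes the proof. ∎

### 5.2 Landmarks: Proof of Theorem 3(b)

Fix any $\sigma$, and let $P\preceq P_Y$ be $\epsilon$-approximate for $\mu_\sigma$. Each column of $\Psi_\sigma$ has squared norm at least $0.9\cdot0.81$. By Lemma 13, $\|P_Y\Psi_\sigma\|_F\ge0.75\sqrt k$.

Apply Lemma 10 with $N=\lceil\log_2(100V)\rceil$, and let $Z$ consist of $m$ cells. Each cell holds at most one of the $x_i$. Split the rows of $U$ according to whether $x_i\in Z$. Using $\|\Phi\|\le1$, we get
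$$\|P_Y\Phi U\|_F\le\sqrt{m/V}+\sqrt{kV2^{-N}}\le\sqrt{m/V}+0.1\sqrt k.$$
Thus $m\ge0.4kV$, and $|Y|=\Omega(kV/N^{d/2})$. ∎

### 5.3 Announcing the Subspace

**Lemma 14** *For $s\ge2$, every protocol uses $\Omega(sk\epsilon^{-d/(d+2)})$ bits.*

**Proof** Suppose that $\sigma$ and $\sigma'$ differ in at least $kV/4$ positions, of which $h_b$ lie in block $b$. Expand the $2k$ columns of $[\Psi_\sigma,\Psi_{\sigma'}]$ in the features of $M\mathbb Z^d$. The coefficient matrix is block diagonal, with two columns per block.

In block $b$, the larger squared singular value is at least $0.81$. The smaller is at least $0.81h_b/V$, since each column has $h_b$ nonzero entries where the other vanishes. The $k$ smallest squared singular values therefore sum to at least $0.81k/4$. For every $P$ this gives
$$\|(I-P)[\Psi_\sigma,\Psi_{\sigma'}]\|_F^2\ge0.9\cdot0.81\,k/4>2k/100.$$
By Lemma 13, no $P$ is $\epsilon$-approximate for both inputs.

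The Gilbert–Varshamov bound supplies $2^{\Omega(kV)}$ strings at pairwise distance at least $kV/4$. Give $\mu_\sigma$, for a uniformly random such string, to server 1, and give nothing to the other servers. Each of the others can recover $\sigma$ from its output with probability $0.9$. By Fano's inequality, its link carries $\Omega(kV)$ bits in expectation. Summing over these $s-1$ links proves the lemma. ∎

### 5.4 Finding the Subspace

We use the information bound for the AND function.

**Fact 4** (Bar-Yossef et al., 2004) *Let $D$ be uniform in $\{1,2\}$. Give player $D$ a uniform bit and the other player $0$, and call the pair $X$. The transcript $\Pi$ of any private-coin protocol satisfies $I(X;\Pi\mid D)=\Omega\big(d_{TV}(\Pi_{00},\Pi_{11})^2\big)$, where $\Pi_{xy}$ is its law on input $(x,y)$.*

By convexity, this also holds with public coins, if they are included in $\Pi$.

**Lemma 15** *For $2\le s\le\epsilon^{-2}$, every protocol uses $\Omega\big(k\sqrt s/(\epsilon\sqrt{\log(k/\epsilon)})\big)$ bits.*

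**Proof** *The instance.* Put $\delta=C\sqrt{\log(k/\epsilon)/s}$ for a large constant $C$. If this exceeds $1/2$, set $\delta=1$ instead; in that case $s=O(\log(k/\epsilon))$. Let $N=\lfloor\delta k/(1000\epsilon)\rfloor$. For large $C$ and small $\epsilon$, we have $N\ge100k$.

Place $N$ integer points $z_j$ on a line, far enough apart that their Gram matrix has norm at most $1+\epsilon$. Server $i$ holds $z_j$ if $X_{ij}=1$. Each item $j$ is independently *planted* with probability $p=k/(10N)$, and is otherwise *ordinary*. Its bits are drawn as follows.

- If $\delta\le1/2$, the $s$ bits are independent. They have mean $1/2$ for an ordinary item and $(1+\delta)/2$ for a planted one. Put $W=s$.
- If $\delta=1$, only two servers hold data. An ordinary item follows the distribution in Fact 4, with its own variable $D_j$. A planted item has bits $(1,1)$. Put $W=2$.

The weights $w_j=\sum_iX_{ij}$ are at most $W$. There is a level $b$ such that, given the types, with probability $0.95$ all ordinary weights are at most $b$ and all planted weights are at least $b+\delta W/4$. In the first case this is Hoeffding's inequality with $b=s/2+\delta s/8$. In the second case take $b=1$.

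*The output detects planted items.* Let $P$ be the coordinator's output, and put $q_j=\|P\phi(z_j)\|^2$. Then $q_j\in[0,1]$ and $\sum_jq_j\le(1+\epsilon)k$. Let $w_*$ be the $(k+1)$-st largest weight. Since $E$ is at least the sum of the $k$ largest weights,
$$\mathrm{ex}(P)\ge\sum_j(w_j-w_*)_+(1-q_j)-\epsilon kw_*.$$

Call an outcome good if the protocol succeeds, the weights are separated as above, and at most $k$ items are planted. On a good outcome, $w_*\le b$ and $\mathrm{ex}(P)\le\epsilon NW$, so
$$\sum_{j\text{ planted}}(1-q_j)\le8\epsilon N/\delta\le0.008k.$$
Conditional on any one item being planted, the three requirements fail with probability at most $0.1$, $0.05$ and $0.1$, respectively. The last bound is Markov's inequality. Since $Np=k/10$, a uniform index $J$ satisfies
$$\mathbb E[q_J\mid J\text{ planted}]\ge\frac23,\qquad\mathbb E[q_J\mid J\text{ ordinary}]\le\frac{(1+\epsilon)k}{(1-p)N}\le\frac1{20}.\tag{8}$$

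*Direct sum.* Make the coins of the coordinator public, and build a protocol for a single item. Public coins choose $J$, the types of the other items, and their variables $D_j$ if present. Each server puts its input bit in position $J$ and samples its other bits privately. The parties then run the original protocol.

Let $\Pi$ be the transcript together with all public coins. Let $\mathcal I$ be the information that $\Pi$ carries about the bits of an ordinary input, conditional on $D$ in the second case. Given the types and the $D_j$, the items are independent. Mutual information is superadditive over independent variables, so the original protocol uses $\Omega(N\mathcal I)$ bits. It remains to prove that $\mathcal I=\Omega(\delta^{-2})$.

*One item.* Suppose first that $\delta=1$. An ordinary input equals $(0,0)$ with probability $1/2$, and $q_J$ is a function of $\Pi$. So (8) gives $d_{TV}(\Pi_{00},\Pi_{11})\ge2/3-1/10$, and Fact 4 applies.

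Now suppose that $\delta\le1/2$. Under the ordinary law, put $b_i=\mathbb E[2X_i-1\mid\Pi]$ and $\Lambda=\sum_i\mathbb Eb_i^2$. Pinsker's inequality gives $\Lambda=O(\mathcal I)$.

The probability of a transcript factors over the servers, so their bits remain independent given $\Pi$. This has two consequences. First, $\mathbb E[b_ib_{i'}]=0$ for $i\ne i'$, so $\mathbb E(\sum_ib_i)^2=\Lambda$. Second, the likelihood ratio of $\Pi$ between the planted and ordinary laws is $\mathcal L=\prod_i(1+\delta b_i)$. Using (8) and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
$$\frac12\le\mathbb E(1-\mathcal L)_+\le\mathbb E\Big[\delta\Big|\sum_ib_i\Big|+\delta^2\sum_ib_i^2\Big]\le\delta\sqrt\Lambda+\delta^2\Lambda.$$
Hence $\mathcal I=\Omega(\delta^{-2})$.

In both cases the communication is $\Omega(N/\delta^2)=\Omega(k/(\epsilon\delta))$, which gives the claimed bound. ∎

If $s>\epsilon^{-2}$, then $k\sqrt s/\epsilon<sk$, so Lemma 14 already dominates the first term. Lemmas 14 and 15 therefore prove Theorem 2(b).

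## 6 Conclusion

This paper determines, up to logarithmic factors, the number of landmarks and the communication needed for relative-error Gaussian KPCA in fixed dimension. The exponent $d/(d+2)$ comes from balancing the cost of localizing a principal component against the volume it occupies.

The bounds are asymptotic, and the powers of the logarithms grow with $d$. We have not analyzed the running time or the numerical precision of the local computations. The right exponents for kernels of finite smoothness, such as the Laplace kernel, are not determined here.
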